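# Horizon-Free Multiclass Online Learning under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic online multiclass classification with bandit feedback and an arbitrary label space. Raman, Raman, Subedi, Mehalel and Tewari (2024) bound the regret of every learnable class in terms of the horizon $T$. We show that $T$ can always be replaced by the number $r$ of mistakes of the best hypothesis. For each class, the optimal regret on streams of unbounded length has the order of the $r$-round minimax regret plus the realizable mistake bound, up to a factor polylogarithmic in the effective number of labels on the second term only. We also give an explicit bound for a learner that knows neither $T$ nor $r$, and prove that it is optimal in the worst case up to a universal constant.

## 1. Introduction

Online multiclass classification proceeds in rounds. On round $t$, a learner sees an instance $x_t\in\mathcal X$ and guesses its label $y_t\in\mathcal Y$. Under *bandit feedback* (Kakade et al., 2008), it then finds out only whether the guess was right. Its *regret* is its expected number of mistakes minus the number made by the best member of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Throughout, the stream of examples is fixed before play begins.

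Daniely et al. (2011) showed that the Bandit Littlestone dimension $\mathrm{BL}$ is the optimal deterministic mistake bound on realizable streams. For finite $\mathcal Y$, Daniely and Helbertal (2013) bounded the agnostic regret in terms of $|\mathcal Y|$ and the Littlestone dimension $L$. Raman et al. (2024) removed the restriction on $\mathcal Y$. They proved that $\mathcal H$ is learnable exactly when $\mathrm{BL}<\infty$, or equivalently when both $L$ and the *projection size* $C=\sup_x|\{h(x):h\in\mathcal H\}|$ are finite. Their main bound on the $T$-round minimax regret is

$$R(T)\le 8\sqrt{L\cdot \mathrm{BL}\cdot T\log T}. \tag{1}$$

Particular classes can be much easier. Erez et al. (2024) obtain regret $\tilde O(|\mathcal H|+\sqrt T)$ for finite classes.

These bounds grow with $T$ even if the best hypothesis makes only a fixed number $r$ of mistakes. Two results take $r$ into account. Running the algorithm of Allen-Zhu et al. (2018) on the experts used by Raman et al. (2024) gives regret $O(\sqrt{CLr\log(TC)}+CL\log(TC))$, which still diverges with $T$. Filmus et al. (2024) give the mistake bound $O(|\mathcal Y|(L+r))$, which is free of $T$ but pays $|\mathcal Y|$ for each mistake of the best hypothesis. We know of no earlier bound for general learnable classes that is both independent of $T$ and sublinear in $r$. Can the horizon simply be replaced by $r$?

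We show that it can, both in (1) and in the exact minimax regret of each class. Let $R^\star(r)$ be the minimax regret over streams *of every length* on which some hypothesis errs at most $r$ times. Then $M=R^\star(0)\le\mathrm{BL}$ is the optimal randomized mistake bound in the realizable setting. Put

$$D=\min\{CL,\ 2M\lceil\log_2C\rceil^2\}.$$

All asymptotic notation hides universal constants only.

**Theorem 1.** *For every bandit online learnable class with at least two hypotheses and every integer $r\ge0$,*
$$\max\{R(r),M\}\ \le\ R^\star(r)\ \le\ O\big(R(r)+D\big).$$

Thus $R^\star(r)$ has the order of $R(r)+M$, apart from a factor $O(\log^2C)$ on $M$. The proof is a black-box reduction, so every bound on $R(T)$ for a particular class yields a horizon-free bound for that class. A variant of the reduction strengthens (1).

**Theorem 2.** *For every class as in Theorem 1, there is a learner, depending only on $\mathcal H$, whose regret on every stream is*
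$$O\Big(D+\sqrt{CL\,r\log_C(C+r/L)}\Big),$$
*where $r$ is the number of mistakes of the best hypothesis on that stream.*

Since $C\le\mathrm{BL}+1$, this is
$$O\Big(\mathrm{BL}\log^2(2\,\mathrm{BL})+\sqrt{L\cdot\mathrm{BL}\cdot r\log(2+r)}\Big).$$
Theorem 2 also recovers (1) up to a constant, because $D\le CL$ and neither $r$ nor the regret exceeds $T$. Note that its logarithm has base $C$, so it is bounded whenever $r/L$ is polynomial in $C$. In terms of $C$, $L$ and $r$, no better bound is possible.

**Theorem 3.** *For all integers $C\ge2$ and $d\ge3$, there is a class with a countable label space, projection size $C$ and $L\le d$ such that, for every integer $r\ge0$,*
$$R^\star(r)=\Omega\Big(Cd+\sqrt{Cd\,r\log_C(C+r/d)}\Big).$$

The three theorems are proved in Sections 3, 4 and 5. The main tool is a *filter*, which answers most rounds itself and passes $O(r+D)$ of them to an arbitrary learner. The filter takes no feedback from the rounds it passes, so that learner still faces an oblivious adversary. In comparison, the reduction of Lykouris et al. (2018) starts from a full-information learner that already has a bound in terms of $r$.

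## 2. Preliminaries

Fix a class $\mathcal H$ with $|\mathcal H|\ge2$ and $\mathrm{BL}<\infty$. For $V\subseteq\mathcal H$, write $V(x)=\{h(x):h\in V\}$ and $V_{x,y}=\{h\in V:h(x)=y\}$. Let $[n]=\{1,\dots,n\}$.

### 2.1 Online Learning

A *stream* $S$ is a finite sequence of examples $(x_t,y_t)$. Let $\mathrm{opt}(S)=\min_{h\in\mathcal H}\sum_t\mathbf 1\{h(x_t)\ne y_t\}$. The regret of a randomized bandit learner $\mathcal A$ with predictions $\hat y_t$ is
$$\mathrm{Reg}_{\mathcal A}(S)=\mathbb E\sum_t\mathbf 1\{\hat y_t\ne y_t\}-\mathrm{opt}(S).$$

**Definition 4 (Minimax regrets).** For integers $T,r\ge0$,
$$R(T)=\inf_{\mathcal A}\sup_{|S|=T}\mathrm{Reg}_{\mathcal A}(S),\qquad R^\star(r)=\inf_{\mathcal A}\sup_{\mathrm{opt}(S)\le r}\mathrm{Reg}_{\mathcal A}(S).$$
For nonempty $V\subseteq\mathcal H$, let $M(V)$ be the value of $R^\star(0)$ for the class $V$.

A regret guarantee for all streams of length $T$ also holds for shorter ones, since we may append examples labeled by the best hypothesis. Restarting the learner shows that $R(T+T')\le R(T)+R(T')$.

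**Definition 5 (Littlestone, 1988; Daniely et al., 2011).** Consider a complete binary tree with an instance at each internal node and distinct labels on the two edges leaving it. A class $V$ *shatters* the tree if each root-to-leaf path agrees with some $h\in V$. The supremum of the depths of shattered trees is $L(V)$. The dimension $\mathrm{BL}(V)$ is defined likewise, except that each node has an edge for every label, and $h$ must disagree with every edge of the path.

We omit the argument when $V=\mathcal H$. We use the following known facts.

**Theorem 6.**

1. *(Daniely et al., 2011; Raman et al., 2024) $M\le\mathrm{BL}$, $L\le\mathrm{BL}$ and $C\le\mathrm{BL}+1$.*
2. *(Ben-David et al., 2009; Daniely et al., 2011) $R(T)=\Omega(\min\{T,\sqrt{LT}\})$. This holds even if the learner is shown every label.*

The next lemma extends a guessing argument of Daniely and Helbertal (2013).

**Lemma 7.** *If $y_1,\dots,y_j\in V(x)$ are distinct, then $M(V)\ge\min_iM(V_{x,y_i})+(j-1)/2$.*

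*Proof.* Fix a learner. Draw $i\in[j]$ uniformly and present $(x,y_i)$ for $j$ rounds. For fixed coins, the learner's guesses follow a fixed sequence until the first success, so it is right on round $t$ with probability at most $t/j$. Hence, for some $i$, this prefix causes at least $\sum_{t\le j}(1-t/j)=(j-1)/2$ expected mistakes.

Simulating this prefix internally and then continuing defines a learner for $V_{x,y_i}$. So for every $\xi>0$, some stream realizable by $V_{x,y_i}$ causes at least $M(V_{x,y_i})-\xi$ further expected mistakes. The concatenated stream is realizable by $V$. ∎

Induction along a shattered tree, with $j=2$, gives $M\ge L/2$. Consequently,
$$D\ge L\log_2C\ge L\ge1. \tag{2}$$

### 2.2 Weighted Version Spaces

Our algorithms put weights on subsets of $\mathcal H$. This device goes back to Auer and Long (1999), and Daniely and Helbertal (2013) measure subsets by an exponential of their Littlestone dimension. The fractional covers of Alon et al. (2021) and Ashkezari and Ben-David (2026) play a similar role under full information.

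**Definition 8 (Gauge).** A *$\kappa$-gauge* is an inclusion-monotone real function $\Psi$ on subsets of $\mathcal H$ such that $\Psi(\emptyset)=0$, $\Psi(V)\ge1$ for $V\neq\emptyset$, and $\sum_y\Psi(V_{x,y})\le\kappa\Psi(V)$ for all $V$ and $x$.

**Lemma 9.** *The following formulas for nonempty $V$ define gauges.*

1. *For $\beta\in(0,1]$, $\Psi(V)=(C/\beta)^{L(V)}$ is a $(1+\beta)$-gauge.*
2. *For $k\ge1$, $\Psi(V)=\exp(6M(V)/k)$ is a $(1+k/3)$-gauge.*

*Proof.* Only the bound on the sum needs proof. At most one label $y$ has $L(V_{x,y})=L(V)$, since two would give a deeper shattered tree. In item 1, each of the other nonempty restrictions contributes at most $(\beta/C)\Psi(V)$, and there are at most $C$ of them.

For item 2, sort the nonempty restrictions by decreasing $M$. By Lemma 7, the $j$th has value at most $M(V)-(j-1)/2$. The sum is therefore at most $\Psi(V)\sum_{j\ge0}e^{-3j/k}\le(1+k/3)\Psi(V)$. ∎

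A *weighting* $w$ is a finitely supported nonnegative function on subsets of $\mathcal H$. Let $w_{x,y}$ be obtained by moving the weight of each $V$ to $V_{x,y}$. Given a $\kappa$-gauge, define
$$\|w\|=\sum_Vw(V)\Psi(V),\qquad w[h]=\sum_{V\ni h}w(V).$$
Both are linear in $w$, and the definitions give
$$w[h]\le\|w\|,\quad w_{x,y}[h]=w[h]\,\mathbf 1\{h(x)=y\},\quad \|w_{x,y}\|\le\|w\|,\quad \sum_y\|w_{x,y}\|\le\kappa\|w\|. \tag{3}$$

## 3. The Optimal Loss Replaces the Horizon for Every Class

This section proves Theorem 1. We first build a subroutine that proposes a default label on every round, and then build the filter around it.

Subroutines will run on a random part of a fixed stream. An algorithm is *called* on a set $I$ of rounds if it predicts, receives feedback and changes state only on those rounds. Whether $t\in I$ may depend on the past, on $x_t$ and on outside coins. It may not depend on coins that the algorithm tosses from round $t$ onward. Write $\ell_I(h)=\sum_{t\in I}\mathbf 1\{h(x_t)\ne y_t\}$.

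We begin with a version of EXP4 (Auer et al., 2002) for weightings. Since only one label is correct on each round, it can use a learning rate larger than usual by a factor of order $\log C$.

> **Algorithm 1** (parameter $\varepsilon\in(0,1/2]$).
> Use the gauge $(C/\varepsilon)^{L(V)}$ and set $\eta=\varepsilon\ln C/(4C)$. Initially, $w$ puts weight $1$ on $\mathcal H$. On a call:
> 1. Let $q_t(y)=\|w_{x_t,y}\|/\|w\|$. Draw $\hat y_t$ from the distribution $p_t$ on $\mathcal H(x_t)$ proportional to $q_t(y)+\varepsilon/C$.
> 2. If $\hat y_t$ is correct, set $w\leftarrow w+\big(e^{\eta/p_t(\hat y_t)}-1\big)w_{x_t,\hat y_t}$.

**Lemma 10.** *For every stream, every $h\in\mathcal H$ and every set of calls $I$,*
$$\mathbb E\sum_{t\in I}\big(1-p_t(y_t)\big)\le\mathbb E\,\ell_I(h)+3\varepsilon\,\mathbb E|I|+\frac{4CL}{\varepsilon}\log_C\frac C\varepsilon.$$

*Proof.* The potential $\Phi=\ln(\|w\|/w[h])$ is nonnegative by (3), and it starts at $L\ln(C/\varepsilon)$. We claim that its conditional expected change on a call is at most
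$$\eta\big(p_t(y_t)+3\varepsilon-\mathbf 1\{h(x_t)=y_t\}\big).$$
Summing over the calls and dividing by $\eta$ then proves the lemma.

If $y_t\notin\mathcal H(x_t)$, nothing changes and the claim holds. Otherwise, put $p=p_t(y_t)$, $q=q_t(y_t)$ and $z=\eta/p$. The normalizing constant of $p_t$ is at most $1+2\varepsilon\le2$. Hence $q\le(1+2\varepsilon)p$ and $p\ge\varepsilon/(2C)$, so $e^z\le\sqrt C$.

An update occurs with probability $p$. The expected increase of $\ln w[h]$ is thus $\eta\mathbf 1\{h(x_t)=y_t\}$. Using $e^z-1\le z+z^2e^z/2$ and $\eta\sqrt C\le\varepsilon$, the expected increase of $\ln\|w\|$ is at most
$$pq(e^z-1)\le\eta q+\frac{q}{2p}\,\eta^2\sqrt C\le\eta(p+3\varepsilon).\qquad∎$$

A *scout* is an algorithm that names an *anchor* label $a_t$ on every round. The anchor is determined by the scout's state and $x_t$, before it is decided whether the scout is called. When called, the scout may predict any label. The second construction below adapts the list-halving idea of Hanneke et al. (2026), developed for realizable PAC learning, to noisy adversarial streams.

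**Lemma 11.** *There is a scout such that, for every stream, every $h\in\mathcal H$ and every set of calls $I$,*
$$\mathbb E\sum_{t\in I}\mathbf 1\{a_t\ne y_t\}\le4\,\mathbb E\,\ell_I(h)+\tfrac1{10}\mathbb E|I|+3600D.$$

*Proof.* Suppose first that $D=CL$. Use Algorithm 1 with $\varepsilon=1/64$, and let $a_t$ maximize $p_t$. Then $\mathbf 1\{a_t\ne y_t\}\le2(1-p_t(y_t))$. Since $\log_C(64C)\le7$, Lemma 10 gives the claim.

Now suppose that $D=2MJ^2$, where $J=\lceil\log_2C\rceil$. For $0\le i<J$, maintain a weighting $w^i$ with gauge $\exp(6M(V)/2^i)$. Initially, each $w^i$ puts weight $1$ on $\mathcal H$.

Given $x_t$, let $q^i(y)=\|w^i_{x_t,y}\|/\|w^i\|$ and $\Lambda_J=\mathcal H(x_t)$. For $i=J-1,\dots,0$, let $\Lambda_i$ consist of the $2^i$ labels of $\Lambda_{i+1}$ with the largest $q^i$, or all of $\Lambda_{i+1}$ if it has fewer. The anchor is the only element of $\Lambda_0$.

The sets $\Delta_i=\Lambda_{i+1}\setminus\Lambda_i$ partition $\mathcal H(x_t)\setminus\{a_t\}$, and $|\Delta_i|\le2^i$. When called, the scout predicts each $y\in\Delta_i$ with probability $1/(J2^i)$, and $a_t$ with the remaining probability. If it correctly predicts $y\in\Delta_i$, it sets $w^i\leftarrow w^i+w^i_{x_t,y}$.

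A label $y\in\Delta_i$ is ranked below $2^i$ others, so Lemma 9 and (3) give
$$q^i(y)\le\frac{1+2^i/3}{1+2^i}\le\frac23.$$
The nonnegative potential $\log_2(\|w^i\|/w^i[h])$ starts at no more than $9M/2^i$. An update of $w^i$ changes it by at most
$$\log_2\tfrac53-\mathbf 1\{h(x_t)=y_t\}\le\mathbf 1\{h(x_t)\ne y_t\}-\tfrac14.$$
Let $I_i$ be the set of calls with $y_t\in\Delta_i$. Each of these triggers an update with probability exactly $1/(J2^i)$. Hence
$$0\le\frac{9M}{2^i}+\frac{1}{J2^i}\,\mathbb E\Big[\ell_{I_i}(h)-\frac{|I_i|}4\Big],$$
that is, $\mathbb E|I_i|\le4\,\mathbb E\,\ell_{I_i}(h)+36JM$.

A call with a wrong anchor either lies in exactly one $I_i$, or has $y_t\notin\mathcal H(x_t)$, in which case $h$ errs too. Summing over $i$ gives the bound $4\,\mathbb E\,\ell_I(h)+18D$. ∎

We can now describe the filter. It maintains a weighting $v$, where $v[h]$ grows when $h$ may have beaten the anchor. It leaves the anchor when the mass that disagrees with it is large compared with a threshold $u$. Occasional tests raise $u$ when leaving was unnecessary. The update of $v$ is in the style of Winnow (Littlestone, 1988). That abstention permits a constant learning rate under full information is due to Neu and Zhivotovskiy (2020). Let $\gamma=2^{20}$.

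> **Algorithm 2: the filter** (integer budget $B\ge\gamma D$).
> Set $\beta=D/B$ and $\delta=\gamma D/(2B)$, and use the gauge $\Psi(V)=(C/\beta)^{L(V)}$. Initially, $v$ puts weight $1/\Psi(\mathcal H)$ on $\mathcal H$, and $u=1$. Start a fresh copy of the scout of Lemma 11.
>
> On round $t$, obtain $a_t$ and compute
> $$\mu=\|v\|-\|v_{x_t,a_t}\|,\qquad\pi=\frac{\mu}{\mu+\delta u/2}.$$
> Then take one of four actions.
> - **Keep**, with probability $1-\pi$. Predict $a_t$. If it is right, set $v\leftarrow(v+v_{x_t,a_t})/2$. Otherwise, set $v\leftarrow v+\sum_{y\ne a_t}v_{x_t,y}$.
> - **Test**, with probability $\delta\pi$. Predict $a_t$. If it is right, set $u\leftarrow5u/4$. Otherwise, set $u\leftarrow u/2$.
> - **Call**, with probability $\delta\pi$. Let the scout predict and receive the feedback.
> - **Pass**, with probability $(1-2\delta)\pi$. Make no prediction and receive no feedback.
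>
> Let $F$ count the rounds not kept, and let $m$ count the mistakes on kept rounds. Halt after the round on which $F+m$ reaches $B$.

**Lemma 12.** *Run the filter until it halts or the stream ends. Suppose that $h\in\mathcal H$ errs at most $r$ times on the stream.*

1. *On the rounds that are not passed, the expected number of mistakes of the filter exceeds that of $h$ by at most $(\gamma+4)D+L\log_2(B/D)$.*
2. *If $B\ge328r$, the filter halts with probability at most $1/4$.*

*Proof.* Let $G=\|v\|+u$. We first show that $G(1+\beta)^{-m}$ is a supermartingale. The choice of $\pi$ ensures that $(1-\pi)\mu=\delta\pi u/2$.

If $a_t=y_t$, then $m$ does not change, and the expected change of $G$ is
$$-(1-\pi)\mu/2+\delta\pi u/4=0.$$
If $a_t\ne y_t$ and the round is kept, then $m$ increases by one. By (3), the new value of $\|v\|$ is at most $(1+\beta)\|v\|+\mu$, so the new value of $G$ is at most $(1+\beta)(G+\mu)$. Hence, when $a_t\neq y_t$, the expected change of $G(1+\beta)^{-m}$ is at most
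$$(1+\beta)^{-m}\big((1-\pi)\mu-\delta\pi u/2\big)=0.$$

From now on, all variables take their final values. Since $G$ starts at $2$ and $m\le B$, we have $\mathbb E\,G\le2(1+\beta)^B\le2e^D$. Jensen's inequality and (2) give
$$\mathbb E\log_2G\le3D. \tag{4}$$

Consider a kept round. If $h(x_t)=a_t$, then $v[h]$ is unchanged. Otherwise, $v[h]$ is halved when $a_t$ is right and doubled when $a_t$ is wrong. In every case, $\mathbf 1\{a_t\ne y_t\}-\mathbf 1\{h(x_t)\ne y_t\}$ is at most the change of $\log_2v[h]$. The value $v[h]$ starts at $(CB/D)^{-L}$ and ends at no more than $G$. By (2) and (4),
$$\mathbb E\sum_{t\text{ kept}}\big(\mathbf 1\{a_t\ne y_t\}-\mathbf 1\{h(x_t)\ne y_t\}\big)\le4D+L\log_2(B/D). \tag{5}$$
The expected number of tests and calls is $2\delta\,\mathbb EF\le2\delta B=\gamma D$. This proves item 1.

For item 2, let $N$ be the number of tests, $U$ the number of tests with a wrong anchor, and $I$ the set of calls. Since $\log_2(5/4)\ge1/4$,
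$$\log_2G\ge\log_2u\ge(N-U)/4-U.$$
By (4), $\mathbb EN\le5\,\mathbb EU+12D$.

Tests and calls have the same conditional probability on every round, and this probability is at most $\delta$. Therefore
$$\mathbb E|I|=\mathbb EN=\delta\,\mathbb EF,\qquad\mathbb EU=\mathbb E\sum_{t\in I}\mathbf 1\{a_t\ne y_t\},\qquad\mathbb E\,\ell_I(h)\le\delta r.$$
Lemma 11 now yields $\mathbb EN\le20\delta r+\frac12\mathbb EN+18012D$. Thus
$$\mathbb EF\le40r+36024D/\delta\le40r+B/10.$$
By (2), (5) and $B/D\ge2^{20}$,
$$\mathbb E\,m\le r+D\big(4+\log_2(B/D)\big)\le r+B/40.$$
So $\mathbb E[F+m]\le41r+B/8\le B/4$, and Markov's inequality finishes the proof. ∎

To obtain a complete learner, we give the passed rounds to a fixed-horizon learner and restart whenever the filter halts. Fix integer budgets $B_0,B_1,\dots\ge\gamma D$. In *phase* $j$, run a fresh filter with budget $B_j$. Hand each passed round to a learner $\mathcal A_j$, started at the beginning of the phase, whose regret on streams of length $B_j$ is at most $R(B_j)+1$. All these algorithms use independent coins. Define
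$$\rho(B)=\min\big\{B,\ R(B)+(\gamma+5)D+L\log_2(B/D)\big\}.$$

**Lemma 13.** *Let $\mathrm{opt}(S)\le r$, and let $P_j$ be the probability that phase $j$ starts. The regret of this learner on $S$ is at most $\sum_jP_j\,\rho(B_j)$. Moreover, $P_{j+1}\le P_j/4$ whenever $B_j\ge328r$.*

*Proof.* Fix a best hypothesis $h$ for $S$, and condition on phase $j$ starting at a given round. The rest of the stream is fixed, and $h$ errs at most $r$ times on it. Lemma 12 therefore applies. Its second item gives the bound on $P_{j+1}$, and its first item bounds the excess over $h$ on the rounds that are not passed.

The set of passed rounds is determined by $S$ and by the coins of the filters and their scouts. After conditioning on those coins, $\mathcal A_j$ faces a fixed stream of length at most $B_j$. Its expected excess over $h$ is thus at most $R(B_j)+1\le R(B_j)+D$.

Finally, every mistake in the phase is counted by $F+m$, so there are at most $B_j$ of them. The conditional expected excess in phase $j$ is therefore at most $\rho(B_j)$. ∎

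*Proof of Theorem 1.* Every realizable stream and every stream of length $r$ has $\mathrm{opt}(S)\le r$. This gives the lower bound.

For the upper bound, let every budget equal $B=328r+\lceil\gamma D\rceil$. Lemma 13 gives $R^\star(r)\le\frac43\rho(B)$. By subadditivity, $R(B)\le328R(r)+\lceil\gamma D\rceil$. By (2), $B/D\le(\gamma+1)(1+r/L)$. Since $\log_2(1+s)\le2\min\{s,\sqrt s\}$, Theorem 6 gives
$$L\log_2(B/D)\le21L+2\min\{r,\sqrt{Lr}\}=O(D+R(r)).\qquad∎$$

**Corollary 14.**

1. *If $r\ge C^2L$, then $R^\star(r)=\Theta(R(r))$.*
2. *There is a learner that makes $O(r+D)$ expected mistakes on every stream with $\mathrm{opt}(S)\le r$.*
3. *If $\mathcal Y$ is finite, $|\mathcal H|=n$ and $r\ge1$, then $R^\star(r)=O(n\log(nr)+\sqrt{r\log n})$.*

*Proof.* In item 1, Theorem 6 gives $R(r)=\Omega(CL)=\Omega(D)$. Item 2 follows from $R(r)\le r$. For item 3, use $D\le CL\le n\log_2n$ and the bound $R(T)=O(n\log(nT)+\sqrt{T\log n})$ of Erez et al. (2024, Corollary 1). ∎

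Item 2 removes the factor $|\mathcal Y|$ on $r$ from the mistake bound of Filmus et al. (2024), in the case of an oblivious adversary.

## 4. One Learner Suffices for All Noise Levels

To prove Theorem 2, we combine Lemma 13 with an explicit bound on $R$. Define
$$f(s)=\begin{cases}s,&0\le s\le CL,\\[2pt] \sqrt{CL\,s\log_C(s/L)},&s\ge CL.\end{cases}$$

**Lemma 15.** *For every $T$, $R(T)\le7f(T)$. For every $s\ge0$, $\sqrt2f(s)\le f(2s)\le3f(s)$.*

*Proof.* The first claim is trivial if $f(T)\ge T/2$. Otherwise $T>CL$, and we run Algorithm 1 on all rounds with $\varepsilon=f(T)/T<1/2$. Then $C/\varepsilon\le\sqrt{CT/L}\le T/L$, so Lemma 10 bounds the regret by $3f(T)+4f(T)$.

The function $f(s)/\sqrt s$ is nondecreasing, which gives the lower bound on $f(2s)$. If $2s\le CL$ or $s\ge CL$, then $f(2s)\le2f(s)$. In the remaining case, $CL<2s$ and $2s/L<C^2$, so $f(2s)\le\sqrt8\,s\le3f(s)$. ∎

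*Proof of Theorem 2.* Use the budgets $B_j=2^j\lceil\gamma D\rceil$, which depend only on $\mathcal H$.

We have $\rho(B)=O(f(B))$. For $B\le CL$, this follows from $\rho(B)\le B$. For $B\ge CL$, it follows from Lemma 15, from $D\le CL\le f(B)$, and from $L\log_2(B/D)\le2\sqrt{LB}\le2f(B)$.

Let $r=\mathrm{opt}(S)$, and let $k$ be the least index with $B_k\ge328r$. By Lemmas 13 and 15, the regret is at most
$$O(f(B_k))\Big(\sum_{i\ge0}2^{-i/2}+\sum_{i\ge1}(3/4)^i\Big)=O(f(B_k)).$$
Since $B_k=O(\max\{D,r\})$, Lemma 15 gives $f(B_k)=O(f(D)+f(r))$. Finally, $f(D)=D$ and $f(r)\le\sqrt{CLr\log_C(C+r/L)}$. ∎

## 5. The Rate of Theorem 2 is Necessary

We now prove Theorem 3. As in the lower bound of Erez et al. (2024), a good label is hidden behind a default label whose feedback is uninformative. We hide it using linear functions over finite fields, which Long (2017) used against deterministic learners.

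Let $K=C-1$ and $\mathcal Y=\{0,1,2,\dots\}$. For each power of two $Q>K$, fix a map $\phi_Q:\mathbb F_Q\to\{0,\dots,K\}$ that takes each nonzero value exactly once. Instances are triples $(Q,a,b)$ with $a\in\mathbb F_Q^3\setminus\{0\}$ and $b\in\mathbb F_Q$. For $\theta\in\mathbb F_Q^3$, define
$$g_{Q,\theta}(Q,a,b)=\phi_Q(\langle a,\theta\rangle+b),$$
and let $g_{Q,\theta}$ be $0$ on instances with any other first coordinate. Let $\mathcal G$ be the class of all $g_{Q,\theta}$. Note that $\mathcal G(x)=\{0,\dots,K\}$ for every $x$. The next lemma is proved in Appendix A.

**Lemma 16.** *For every $n\ge2^{16}K$, there is a distribution over streams of length $n$ on which every bandit learner has average regret at least $2^{-10}\sqrt{Cn\log_Cn}$ with respect to $\mathcal G$.*

*Proof of Theorem 3.* Let $k=\lfloor d/3\rfloor\ge d/5$. Let $\mathcal H$ consist of all maps $(i,x)\mapsto g_i(x)$, where $i\in[k]$ and $g_1,\dots,g_k\in\mathcal G$. Its projection size is $C$.

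In a shattered tree, follow an edge with a nonzero label at each node. The first such edge in coordinate $i$ determines the field of $g_i$ and imposes a nontrivial affine equation on its parameter. Each later edge in that coordinate imposes another equation. This equation is consistent with the earlier ones, and it is not implied by them because the sibling edge is also realizable. So each coordinate occurs at most three times on the path, and $L\le3k\le d$.

Applying Lemma 7 once in each coordinate gives $R^\star(r)\ge M\ge k(C-1)/2=\Omega(Cd)$. If $r<2^{16}kC$, the square root in the theorem is $O(Cd)$, and we are done.

Otherwise, let $n=\lfloor r/k\rfloor$, and concatenate $k$ independent streams from Lemma 16, one in each coordinate. The total length is at most $r$, so $\mathrm{opt}(S)\le r$. The regrets of the blocks add up, because $\mathcal H$ is a product. Moreover, $n\ge r/(2k)$ and $n^2\ge2n\ge C+r/d$. Hence
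$$R^\star(r)\ge2^{-10}k\sqrt{Cn\log_Cn}\ge2^{-11}\sqrt{Ck\,r\log_C(C+r/d)}.\qquad∎$$

## 6. Discussion and Open Questions

For every learnable class, an arbitrarily long stream on which the best hypothesis errs $r$ times is about as hard as $r$ arbitrary rounds together with one realizable stream. The bound of Theorem 2 with $CL$ in place of $D$ increases with $L$. Theorems 2 and 3 therefore determine, up to a universal constant, the worst case of $R^\star(r)$ over classes with projection size $C$ and $L\le d$, for every $d\ge3$. We have not optimized the constants.

Three questions remain. First, is $R^\star(r)=\Theta(R(r)+M)$ for every class? The factor $\log^2C$ arises from Lemma 11, and we do not know whether it is needed. Second, the learner of Theorem 1 is told $r$, while that of Theorem 2 is not. What does ignorance of $r$ cost for an individual class? Third, our results concern oblivious adversaries. Does an analogue of Theorem 1 hold when the stream, and hence the best hypothesis, depends on the learner's predictions?

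## Appendix A. Proof of Lemma 16

**Parameters.** Let $m=\lceil\frac14\log_{4K}n\rceil$. Since $n/K\ge2^{16}$,
$$m\le\tfrac54+\tfrac18\log_2(n/K)\le\tfrac1{64}\sqrt{n/K}.$$
Choose a power of two $Q$ with $\sqrt{nK/m}\le Q<2\sqrt{nK/m}$. Then
$$Q\ge8n^{1/4}K^{3/4}\ge128K,\qquad(4K)^{m-1}\le n^{1/4}. \tag{6}$$

**The stream.** Draw $\theta\in\mathbb F_Q^3$ uniformly, and write $g_\theta=g_{Q,\theta}$. Draw the instances $x_t=(Q,a_t,b_t)$ independently and uniformly. Given these, draw the labels independently as follows.

- Label $0$ has probability $1/4$.
- A label $j\in[K]$ has probability $1/2$ if $j=g_\theta(x_t)$, and $1/(8K)$ otherwise.
- The remaining probability goes to a symbol $\bot$ that the learner cannot predict. We remove this symbol at the end.

By fixing its coins, we may assume that the learner is deterministic. Let $W$ be the number of rounds with $\hat y_t\ne g_\theta(x_t)$. The label $g_\theta(x_t)$ is more likely than any other prediction by at least $1/8$. So the average regret is at least $\mathbb EW/8$.

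Call round $t$ a *hit* for $\theta$ if $\hat y_t=g_\theta(x_t)\ne0$, and let $N$ be the number of hits. We first show that collecting $m$ hits is expensive.

**Change of measure.** Let $\mathbb P_0$ be the law of the instances and feedback when label $0$ has probability $1/4$ and every $j\in[K]$ has probability $1/(8K)$ on every round. Given $\theta$, the law of the feedback differs from that under $\mathbb P_0$ only on hits. Each hit multiplies the likelihood ratio by at most $4K$.

Let $\lambda_t(\theta)$ be the likelihood ratio of the history before round $t$, and put
$$\nu_t(\theta)=Q^{-3}\lambda_t(\theta)\,\mathbf 1\{\text{fewer than $m$ hits for $\theta$ before round }t\}.$$
By (6), $\nu_t(\theta)\le\omega$, where $\omega=n^{1/4}/Q^3$. For $j\in[K]$, define
$$s_t=\sum_\theta\nu_t(\theta),\qquad Z_t(j)=\sum_\theta\nu_t(\theta)\mathbf 1\{g_\theta(x_t)=j\}.$$
Changing measure on each round gives
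$$\mathbb E\min\{N,m\}=\sum_t\mathbb E_0\sum_{j\in[K]}Z_t(j)\mathbf 1\{\hat y_t=j\},\qquad\sum_t\mathbb E_0\big[s_t\mathbf 1\{\hat y_t\in[K]\}\big]\le\mathbb EW+m. \tag{7}$$
For the inequality, note that its left side is the expected number of rounds with $\hat y_t\in[K]$ and fewer than $m$ earlier hits. Each such round is either one of the first $m$ hits or is counted by $W$.

**A second-moment bound.** Each event $\{g_\theta(x_t)=j\}$ has probability $1/Q$. For $\theta\ne\theta'$, the two events occur together with probability $\frac1Q\cdot\frac{Q^2-1}{Q^3-1}\le Q^{-2}$. Hence, given the history before round $t$, the variable $Z_t(j)$ has mean $s_t/Q$ and variance at most $\omega s_t/Q$.

For $\bar z>0$ we have $(z-2\bar z)_+\le(z-\bar z)^2/(4\bar z)$. Taking $\bar z=s_t/Q$, and noting that the case $s_t=0$ is trivial, we obtain
$$\mathbb E_0\big(Z_t(j)-2s_t/Q\big)_+\le\omega/4.$$
Together with (7), $nK\le mQ^2$ and (6), this gives
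$$m\,\mathbb P(N\ge m)\le\frac2Q(\mathbb EW+m)+\frac{nK\omega}4\le\frac{2\,\mathbb EW}Q+\frac m{16}. \tag{8}$$

**The regret.** Put $\sigma=\sqrt{nKm}$, so that $\sigma\le mQ$. We claim that $\mathbb EW\ge\sigma/16$. This is clear if $\mathbb EW\ge mQ/8$. Otherwise, (8) gives $\mathbb P(N\ge m)\le5/16$.

Let $X$ be the number of rounds with $g_\theta(x_t)\ne0$. It is binomial, with mean
$$\bar X=nK/Q\ge\sigma/2\ge\sqrt n/2\ge\max\{128,32m\}.$$
By Chebyshev's inequality, $\mathbb P(X<\bar X/2)\le1/32$. So with probability at least $1/2$,
$$W\ge X-N\ge\bar X/2-m\ge\bar X/4\ge\sigma/8.$$
This proves the claim. Since $K\ge C/2$ and $4K\le C^2$, we have $\sigma\ge\frac14\sqrt{Cn\log_Cn}$. The average regret is therefore at least $\sigma/128\ge2^{-9}\sqrt{Cn\log_Cn}$.

**Removing $\bot$.** Replace each occurrence of $\bot$ by an independent uniform label from $\{K+1,\dots,K+2^{10}n^2\}$. No hypothesis changes its loss. The learner's run is unchanged unless it guesses one of these labels, which happens with probability at most $1/(2^{10}n)$. Its expected number of mistakes thus drops by at most $2^{-10}$, and the lemma follows. ∎
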